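# On the polynomial excess variance of bounded-width quantum convolutional neural networks for short-range data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum convolutional neural network (QCNN) reduces $n$ input sites to $m$ wires, which are then measured. We study the cost of this reduction in regression, for one-dimensional networks with arbitrary gates but bounded wire dimension and convolution depth. The data may be pure or mixed. We assume that they are prepared by a finite-depth local circuit depending smoothly on the label. We prove that the Fisher information of the output, averaged over an interval of labels, is $O(n(m/n)^\kappa)$, where $\kappa>0$ depends only on the wire dimension and the convolution depth. Every readout therefore has average squared error $\Omega((n/m)^\kappa/n)$. Up to an arbitrarily small power of $n$, this error bound extends to ground states on a uniformly gapped path connected to a product state. For identical independent sites with a strictly monotone single-site signal, an unrestricted circuit retains average Fisher information of order $n$ in one measured qubit. The polynomial loss is thus caused by the hierarchical architecture.

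## I. Introduction

In regression on quantum data, one is given a state $\rho_\alpha$ and predicts its label $\alpha$ by the expectation of a trained observable [1, 2]. The variance of this observable sets the number of shots needed for a given precision. For $n$ independent sites, the best variance is of order $1/n$, the standard quantum limit. A popular way to build the observable is to use a QCNN [3] or a tree network [4]. These circuits have logarithmic depth, and QCNNs are known to avoid barren plateaus [5].

Kardashin and Antipin [1] showed, analytically for a mixture model and numerically for several ground-state families, that the variance grows when fewer qubits are measured. They attributed this to the small number of distinct eigenvalues of the observable. In their experiments, QCNNs also performed worse than other ansätze with the same number of measured qubits. This leaves two questions open. How does the best variance of a QCNN scale with the system size? Is it limited by the readout or by the architecture?

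We show that the architecture imposes a polynomial penalty. For smooth short-range data, a one-dimensional QCNN of bounded width and convolution depth misses the standard quantum limit by a factor of order at least $(n/m)^\kappa$, on average over the labels. This holds for every choice of gates and every measurement of the remaining wires. It allows overlapping convolutions, pure states and entangled inputs.

Several earlier results might suggest that the penalty should be small. A measurement with two outcomes can retain a constant fraction of the Fisher information of a large thermal system [6]. For pure phase families, all the Fisher information can be compressed into one qubit and logarithmically many classical bits [7]. A qubit memory can detect arbitrarily small changes in the bias of a coin, which no fixed classical memory can do [8].

The closest impossibility result known to us is classical. Jain, Koehler, Liu and Mossel [9] proved that bounded messages cannot reach the reconstruction threshold on trees. They control the fourth moment of the score and show that a nearly lossless score would have to be Gaussian. Our use of a second derivative is inspired by their fourth moment. Their conclusion needs a replacement in the quantum case, since for pure states a two-valued score can be lossless. We work instead with purifications, as in [10, 11], and use the information that pooling leaves in the discarded systems.

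Section II defines the networks, the data and the loss. Section III introduces the quantity that we follow through the layers. Section IV states the results and outlines the main argument, and Section V concludes. The proofs are in the Appendices.

## II. Problem statement

**Networks.** Consider a ring of $n=m2^t$ sites, where $m$ is a power of two. A QCNN of *width* $\chi$ and *convolution depth* $R$ has $t$ layers. Each layer first applies at most $R$ rounds of two-wire channels to disjoint pairs of neighboring wires. It then merges wires $2i-1$ and $2i$ into one wire by a pooling channel. All sites and wires have dimension at most $\chi$. The case $R=0$ is a tree network.

The channels may depend on the position, the layer and $n$, but not on $\alpha$. They may involve ancillas, noise, or a measurement controlling a local gate. Only the $m$ final wires are kept. A *readout* $M$ is any measurement of these wires with finitely many real outcomes. We denote its mean by $\langle M\rangle_\alpha$ and its variance by $\Delta_\alpha^2M$.

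**Data.** The label ranges over $[0,1]$. Divide the ring into cells of $w$ sites, aligned with the pooling, where $w$ is a power of two and $2\le w\le n/2$. We call $\rho_\alpha$ *short-range with smoothness* $\beta\ge1$ if it is the reduced state on the sites of

$$
\Big(\bigotimes_jG_j(\alpha)\Big)\bigotimes_j|\phi_j(\alpha)\rangle . \tag{1}
$$

Here $\phi_j$ is a unit vector on cell $j$ and its own environment. The *seam* $G_j$ is an isometry from the right half of cell $j$ and the left half of cell $j+1$ to the same sites and a new environment. Both are $C^2$ in $\alpha$. Their first derivatives have norm at most $\beta$, and their second derivatives have norm at most $\beta^2$. Environments may have any finite dimension.

This class contains $n$ copies of any $C^2$ family of pure or full-rank states. It also contains the outputs of constant-depth local circuits on such states, provided the gates have uniformly $C^2$ dilations. In these examples $\beta$ does not depend on $n$.

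**Loss.** We use the continuous version of the cost function of [1, 2], with equal weights:

$$
\mathcal L(M)=\int_0^1\Big[(\langle M\rangle_\alpha-\alpha)^2+\Delta_\alpha^2M\Big]d\alpha . \tag{2}
$$

Other positive weights change our bounds by constant factors. For an unbiased readout, $\mathcal L$ is the total variance studied in [1].

## III. Methods

Let $\omega(\alpha)$ be a family of states of some wires, with quantum Fisher information $I(\alpha)$. Every readout satisfies the Cramér–Rao bound

$$
\frac{\Delta^2_\alpha M}{|\partial_\alpha\langle M\rangle_\alpha|^2}\ge\frac1{I(\alpha)} . \tag{3}
$$

A *lift* of $\omega$ is a $C^2$ curve $W(\alpha)$ of purifications. Primes denote derivatives in $\alpha$, and we write

$$
v=\|W'\|,\qquad a=\|W''\|.
$$

Normalization gives $v^2=-\mathrm{Re}\langle W|W''\rangle\le a$. Monotonicity of the Fisher information gives [10]

$$
I\le4\|W'-\zeta W\|^2\quad\text{for every imaginary }\zeta . \tag{4}
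$$

A lift is *phase-fixed* if $\langle W|W'\rangle=0$. Any lift becomes phase-fixed after multiplication by $e^{-i\vartheta}$, where $\vartheta'=\mathrm{Im}\langle W|W'\rangle$. This does not increase $v$. Since $|\vartheta'|\le v$ and $|\vartheta''|\le a$, it increases $a$ by a factor of at most 5.

We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$ and $\|\cdot\|_{\rm tr}$ for the trace norm. We say that $\omega$ has *size at most* $\lambda$ if it has a phase-fixed lift with

$$
\|v\|_4^4\le\lambda^4,\qquad\|a\|_2^2\le1000\lambda^4 . \tag{5}
$$

The first condition implies $\int_0^1I\,d\alpha\le4\lambda^2$. The second controls rapid oscillations of small amplitude.

An $\alpha$-dependent unitary on the environment changes the lift without changing $\omega$. Whether it can lower $v$ is governed by

$$
X=i\,\mathrm{Tr}_{\rm wires}\big(|W'\rangle\langle W|-|W\rangle\langle W'|\big),\qquad x=\|X\|_{\rm tr} . \tag{6}
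$$

The equation $X=0$ is Uhlmann's parallel transport condition [11]. Note that $x\le2v$ and $\|X'\|_{\rm tr}\le2a$.

## IV. Results

### A. Short-range data

**Theorem 1.** *For every $\chi$ and $R$ there are $\kappa\in(0,1)$ and $C<\infty$ with the following property. For every QCNN of width $\chi$ and convolution depth $R$, and all short-range data of smoothness $\beta$, the Fisher information of the $m$ output wires satisfies*

$$
\int_0^1I(\alpha)\,d\alpha\le C\beta^2\,n\Big(\frac mn\Big)^{\kappa}. \tag{7}
$$

*Moreover, every readout satisfies*

$$
\mathcal L(M)\ge\frac1{C\beta^2n}\Big(\frac nm\Big)^{\kappa}. \tag{8}
$$

*For estimators using $S$ independent runs of the same network, (8) holds with its right-hand side divided by $S$.*

By (7) and Markov's inequality, the ratio in (3) is at least $(n/m)^{\kappa/2}/(C\beta^2n)$ outside a set of labels of measure $(m/n)^{\kappa/2}$. For fixed $m$ and $\beta$, the penalty is therefore a positive power of $n$ for all but a vanishing fraction of the labels.

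The average over labels is essential. Near a given $\alpha_0$, a pure single-site state has the form $|0\rangle+c(\alpha-\alpha_0)|1\rangle+\dots$ in a suitable basis. Consider a pooling gate that coherently maps $|00\rangle$ to $|0\rangle$ and $(|01\rangle+|10\rangle)/\sqrt2$ to $|1\rangle$. It multiplies $c$ by $\sqrt2$, so a tree of such gates loses nothing at $\alpha_0$.

The proof of Theorem 1 is in Appendix A, and we outline it here. Combining $N$ independent blocks can multiply their size by $\sqrt N$. We show that the network achieves at most $(1-\varepsilon)\sqrt N$, for suitable constants $N$ and $\varepsilon>0$. The geometric input is that the middle of a block can influence only a bounded number of its outgoing wires. We use this at two successive scales.

1. As $\alpha$ varies, the middle of a block passes through more distinguishable states than these wires can hold. The discarded systems must therefore depend on $\alpha$, even for pure data.
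2. Filtering the discarded systems of many such blocks produces curves with very different logarithmic derivatives. At the next scale, two of them must have overlapping outputs. This forces $X\neq0$, with a quantitative bound.
3. A smooth rotation of the environment then lowers $\|v\|_4$ by a fixed fraction while keeping $\|a\|_2$ under control.

None of these steps requires a bound on the entanglement between neighboring blocks. This is what lets us treat overlapping convolutions.

### B. Ground states

**Corollary 2.** *Let $H(s)$, $s\in[s_0,1]$ with $s_0\le0$, be a finite-range Hamiltonian on the ring. Suppose that, uniformly in $n$ and $s$, its terms are bounded in $C^2$ and it has a unique ground state with a positive gap. Suppose also that the ground state of $H(s_0)$ is a product state. Take the ground states of $H(\alpha)$ as data. Then for every $\delta>0$ there is $c>0$ such that every QCNN of width $\chi$ and convolution depth $R$, with any readout, has*

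$$
\mathcal L(M)\ge c\,n^{-1-\delta}(n/m)^\kappa
$$

*for all sufficiently large $n$. The exponent $\kappa$ is that of Theorem 1.*

The proof is in Appendix B. The corollary applies to predicting the field of the Ising chain $\sum_i(Z_iZ_{i+1}+hX_i)$ considered in [1], on any compact interval inside $h>1$. Indeed, after division by $h$, the gap stays open up to the product state at $h=\infty$ [16].

### C. Achievable variance

The next proposition separates the cost of the architecture from that of the readout. It also shows that $\kappa$ has to depend on the width.

**Proposition 3.** *Let the data be $n$ copies of a $C^2$ single-site family. Suppose that some single-site observable $O$ with $\|O\|\le1$ has mean $u(\alpha)$ with $u'\ge u_0>0$ on $[0,1]$. Then:*

1. *An unrestricted circuit with ancillas and one measured qubit attains $\int_0^1I\,d\alpha=\Omega(n)$.*
2. *Such a circuit with $\lceil\log_2(n+1)\rceil$ measured qubits attains $\mathcal L\le1/(u_0^2n)$.*
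3. *For every $\kappa'>0$ there are $\chi$ and $C$ such that, whenever $m\ge C(\log n)^2$, a tree network of width $\chi$ attains $\mathcal L\le C(n/m)^{\kappa'}/n$.*

The constructions are in Appendix C.

## V. Conclusion

For smooth short-range data, a one-dimensional QCNN of bounded width and convolution depth cannot reach the standard quantum limit across an interval of labels as $n/m\to\infty$. Its excess error grows at least as a power of $n/m$. Neither better training nor a richer final observable removes this excess, because the information has been lost before the readout.

Our exponent $\kappa$ is very small, and we have not determined its optimal value. The result is asymptotic and gives no numerical prediction for the eight-qubit experiments of [1]. It does not cover critical ground states, networks retuned between shots, or protocols that keep the outcomes of all pooling measurements.

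## Appendix A: Proof of Theorem 1

We write $\mathsf Mf(\alpha)$ for the supremum of the averages of $|f|$ over subintervals of $[0,1]$ containing $\alpha$. The Hardy–Littlewood inequality states that $\|\mathsf Mf\|_p\le C\|f\|_p$ for $p=2,4$. The fidelity is $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_{\rm tr}$.

### 1. Blocks and light cones

A *block* is either one cell or an aligned interval of $2^s$ sites with $w<2^s\le2^{t-1}$. For a block $B$, let $B^\circ$ be $B$ without its two outermost half-cells.

The circuit $\mathcal C(B)$ consists of the seams between cells of $B$, followed by all network gates whose backward light cones lie in $B^\circ$. Apply it to the cell states of $B$ and keep every wire that leaves it, including the two untouched half-cells. Call the resulting state $\omega_B(\alpha)$.

Suppose that $B$ is divided into $N$ equal blocks $B_u$. Then $\omega_B$ is obtained from $\bigotimes_u\omega_{B_u}$ by applying the $N-1$ remaining seams and then gates independent of $\alpha$. Hence lifts $W_u$ of the $\omega_{B_u}$ give a lift of $\omega_B$,

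$$
W=V(\alpha)\bigotimes_uW_u,\qquad\|V'\|\le N\beta,\quad\|V''\|\le N^2\beta^2 . \tag{A1}
$$

The isometry $V$ acts on the wires and leaves the old environments untouched.

For $N\ge8$, the *core* of $B$ consists of the blocks $B_u$ in its middle half. Let $Y$ denote the outgoing wires of $\mathcal C(B)$ that can be reached from the core.

**Lemma 4.** *We have $\dim Y\le K:=\chi^{64(R+1)^2}$. For each fixed value of $V$:*

*(a) Changing the state of the core, with the other inputs fixed, does not change the joint state of the outgoing wires outside $Y$.*

*(b) The input state of the core, including its environments, can be recovered by a channel from $Y$ and the total environment.*

*Proof.* Let $|B|=2^s\ge8w$. Assign to a wire of layer $j$ the $2^{j-1}$ sites from which it descends by pooling. The backward cone of a gate in layer $j$ contains the sites assigned to its wires and has length at most $(2R+1)2^j$.

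A wire of $Y$ is not a final output, because $s<t$. It therefore enters a gate outside $\mathcal C(B)$, say in layer $j$. The cone of that gate contains a site within $w/2$ of the core and a site outside $B^\circ$. Thus

$$
(2R+1)2^j\ge2^s/4-w\ge2^s/8 .
$$

At most $(R+1)2^{s-j+1}$ gate inputs of layer $j$ have their assigned sites in $B$. Summing over the permitted $j$ gives at most $64(R+1)^2$ wires.

Now order the operations in $V$ so that those reachable from the core come last. They do not touch the outgoing wires outside $Y$, which proves (a). Together they form an isometry whose outputs lie in $Y$ and the environment. Inverting this isometry proves (b). ∎

From now on, $k=4K^2$.

**Lemma 5.** *Let $\omega_1,\dots,\omega_k$ be states on $Y\otimes D$, with $\dim Y\le K$ and all pairwise fidelities at most $1/(4k)$. Then their marginals on $D$ satisfy $\|\omega_j^D-\omega_1^D\|_{\rm tr}\ge2/k$ for some $j$.*

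*Proof.* Barnum and Knill [13] showed that some measurement $\{E_j\}$ satisfies

$$
\sum_j(1-\mathrm{Tr}\,E_j\omega_j)\le\sum_{i\ne j}F(\omega_i,\omega_j).
$$

For this measurement, $\sum_j\mathrm{Tr}\,E_j\omega_j\ge3k/4=3K^2$.

Put $\tau=\omega_1^D+\sum_j|\omega_j^D-\omega_1^D|$. Twirling over the Weyl operators of $Y$ shows that $\omega_j\le K\,\mathbb 1\otimes\omega_j^D\le K\,\mathbb 1\otimes\tau$. The same sum is therefore at most $K^2\,\mathrm{Tr}\,\tau$. Hence $\mathrm{Tr}\,\tau\ge3$, which gives the claim. ∎

### 2. Rotating the environment

**Lemma 6.** *For every $\gamma>0$ there are $c,\mu_0>0$ with the following property. If a lift has $\|a\|_2\le3\mu^2$ and $\|x\|_4\ge\gamma\mu$ for some $\mu\ge\mu_0$, then the same family has a lift with*

$$
\|\tilde v\|_4^4\le\|v\|_4^4-c\mu^4,\qquad\tilde a\le2a .
$$

*Proof.* Constants in this proof depend only on $\gamma$. For $0<\gamma_1\le1\le\Gamma$, let $\mathcal G$ be the set of labels at which

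$$
x\ge\gamma_1v,\qquad\mathsf Ma\le\Gamma v^2,\qquad v\ge1 .
$$

Since $x\le2v$,

$$
\gamma^4\mu^4\le\int x^4\le16\int_{\mathcal G}v^4+\gamma_1^4\int v^4+\frac{16}{\Gamma^2}\int(\mathsf Ma)^2+16 .
$$

We also have $\int v^4\le\int a^2\le9\mu^4$. Taking $\gamma_1$ small and $\Gamma,\mu_0$ large gives $\int_{\mathcal G}v^4\ge c\mu^4$.

For $\alpha_i\in\mathcal G$, set

$$
v_i=v(\alpha_i),\qquad r_i=\frac{\gamma_1}{100\,\Gamma v_i},\qquad S_i=\mathrm{sign}\,X(\alpha_i).
$$

The integral of $a$ over $|\alpha-\alpha_i|\le5r_i$ is at most $\gamma_1v_i/10$. Throughout this interval, therefore,

$$
|v-v_i|\le v_i/10,\qquad\mathrm{Tr}\,S_iX\ge\gamma_1v_i/2 .
$$

By the Vitali covering lemma, we can select disjoint intervals $|\alpha-\alpha_i|\le r_i$ whose fivefold enlargements cover $\mathcal G$. There are finitely many, since $v$ is bounded. They satisfy $\sum_iv_i^4r_i\ge c\mu^4$.

Fix a smooth function $0\le f\le1$ supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Define on the environment

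$$
H(\alpha)=\sum_iv_i\,f\Big(\frac{\alpha-\alpha_i}{r_i}\Big)S_i .
$$

Then $\|H\|\le2v$, $\|H'\|\le Cv^2$ and $\int v^2\,\mathrm{Tr}\,HX\ge c\mu^4$.

For $0<\theta\le1$, let $U'=i\theta UH$ with $U(0)=\mathbb 1$, and put $\tilde W=UW$. Differentiation gives

$$
\tilde v^2=v^2-\theta\,\mathrm{Tr}\,HX+\theta^2\|HW\|^2,
$$

$$
\tilde W''=U\big(W''+2i\theta HW'+i\theta H'W-\theta^2H^2W\big).
$$

Thus $\int\tilde v^4\le\int v^4-c\theta\mu^4+C\theta^2\mu^4$ and $\tilde a\le(1+C\theta)a$. A sufficiently small constant $\theta$ proves the lemma. ∎

### 3. The contraction step

**Proposition 7.** *There are a power of two $N\ge1024$, a number $\varepsilon\in(0,1/10]$ and a constant $A\ge1$, depending only on $K$, with the following property. Let $\lambda\ge A\beta$, and divide a block $B$ into $N$ equal blocks $B_u$. If every $\omega_{B_u}$ has size at most $\lambda$, then $\omega_B$ has size at most $(1-\varepsilon)\sqrt N\lambda$.*

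*Proof.* Write $N=N_1N_2$, where $N_1\ge1024$ and $N_2\ge8$ are powers of two. We will choose $N_1$, then $N_2$, then a small $\eta>0$, and finally $A$. The notation $o(\cdot)$ refers to $\eta+\beta/\lambda\to0$ at fixed $N_1$ and $N_2$.

Take lifts $W_u$ satisfying (5), with derivative norms $v_u$ and $a_u$. Put

$$
P=\bigotimes_uW_u,\qquad\nu^2=\frac1N\sum_uv_u^2 .
$$

Then $\|\nu\|_4\le\lambda$. Since $\langle W_u|W_u'\rangle=0$ and $\langle W_u|W_u''\rangle=-v_u^2$, expansion into orthogonal terms gives

$$
\|P'\|^2=N\nu^2,\qquad\|P''\|^2\le3N^2\nu^4+\sum_ua_u^2 .
$$

For large $A$, the lift $W=VP$ of (A1) therefore satisfies

$$
\|v\|_4\le\sqrt N\|\nu\|_4+N\beta,\qquad\|a\|_2^2\le5N^2\lambda^4 . \tag{A2}
$$

If $\|\nu\|_4^4\le(1-\eta)\lambda^4$, fixing the phase of $W$ proves the proposition, provided $A$ is large in terms of $\eta$. We may therefore assume the opposite inequality. Then

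$$
\sum_u\|v_u^2-\nu^2\|_2^2=\sum_u\|v_u\|_4^4-N\|\nu\|_4^4\le N\eta\lambda^4,
$$

and consequently

$$
\|v_u-\nu\|_4=o(\lambda)\ \text{ for all }u,\qquad\|\nu\|_4=\lambda-o(\lambda). \tag{A3}
$$

Divide $B$ into $N_2$ *groups* of $N_1$ consecutive blocks. Each group $g$ is itself a block, with a lift $W_g$ given by (A1). Let $\varrho_g$ be the state of the environment in this lift, and put

$$
v_g=\|W_g'\|,\qquad q_g=\|\varrho_g'\|_{\rm tr}\le2v_g .
$$

By (A3), $\|v_g-\sqrt{N_1}\,\nu\|_4=o(\lambda)$.

**Step 1: the environment of each group depends on the label.** Fix a group. With sums over its core, define

$$
v_c^2=\sum_uv_u^2,\qquad h^2=\sum_ua_u^2 .
$$

Put $L=k\sqrt{8\ln(4k)}$. We claim that, at every label,

$$
v_c\le kL\,\mathsf Mq_g+(4L\,\mathsf Mh)^{1/2}+4kLN_1\beta . \tag{A4}
$$

Fix $\alpha$ and write $v_*=v_c(\alpha)$. We may assume that $v_*$ exceeds each of the last two terms. Choose an interval $J\subset[0,1]$ of length $L/v_*\le1/2$ with endpoint $\alpha$. Then $\int_Jh\le v_*/4$.

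For $y,z\in J$, let $p_u$ be the norm of the component of $W_u(z)$ orthogonal to $W_u(y)$. Apply Taylor's formula at $y$ to the direct sum $\bigoplus_uW_u$ over the core. Since $W_u'(y)\perp W_u(y)$,

$$
\Big(\sum_up_u^2\Big)^{1/2}\ge|z-y|\Big(v_*-2\int_Jh\Big)\ge\frac{|z-y|\,v_*}2 .
$$

The modulus of the overlap between the core vectors at $y$ and $z$ is therefore

$$
\prod_u(1-p_u^2)^{1/2}\le e^{-(z-y)^2v_*^2/8}.
$$

Take $k$ points of $J$ with spacing $|J|/k$, starting at $\alpha$. Their core vectors have pairwise overlaps at most $1/(4k)$.

For the moment, freeze the isometry of the group at its value at $\alpha$. By Lemma 4(b) and monotonicity of the fidelity, the $k$ resulting states of $Y$ and the environment also have pairwise fidelities at most $1/(4k)$. By Lemma 5, the environment state at one of these points differs from that at $\alpha$ by at least $2/k$ in trace norm.

Unfreezing the isometry changes this difference by at most $2N_1\beta|J|\le1/k$. Hence $\int_Jq_g\ge1/k$, so $\mathsf Mq_g(\alpha)\ge v_*/(kL)$. This proves (A4).

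By (A3) and (5), $\|v_c\|_4=\sqrt{N_1/2}\,\lambda+o(\lambda)$ and $\|h\|_2^2\le500N_1\lambda^4$. Taking $L^4$ norms in (A4) gives

$$
\sqrt{N_1/2}\,\lambda\le C_K\|q_g\|_4+C_KN_1^{1/4}\lambda+o(\lambda).
$$

We fix $N_1$ large enough to conclude that $\|q_g\|_4\ge c_1\lambda$. Moreover,

$$
\int q_g^4\le8\int q_gv_g^3=8N_1^{3/2}\int q_g\nu^3+o(\lambda^4),
$$

so $\int q_g\nu^3\ge c_2\lambda^4$. The positive constants $c_1$ and $c_2$ do not depend on $N_2$.

Let $Q=\sum_gq_g$, where the sum runs over the $N_2/2$ groups in the core of $B$. Hölder's inequality yields

$$
\|Q\|_4\ge c_2N_2\lambda/2 . \tag{A5}
$$

**Step 2: the lift of $B$ violates parallel transport.** Fix $\alpha$ and write $W=V_2\bigotimes_gW_g$. With the product and the sum over all groups, put

$$
\Xi=V_2\Big(\bigotimes_gW_g\Big)',\qquad\sigma^2=\sum_gv_g^2 .
$$

Let $x_0$ be the quantity $x$ of (6) with $W'$ replaced by $\Xi$. By (A1), $|x-x_0|\le2N_2\beta$. We claim that

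$$
Q\le200k^2\sigma+2\sqrt{N_2}\,3^{N_2}x_0 . \tag{A6}
$$

We always have $Q\le2\sqrt{N_2}\,\sigma$. It therefore suffices to show that $Q>200k^2\sigma$ implies $\sigma\le3^{N_2}x_0$.

On the environment of each group in the core, define

$$
Z_g=\big(\mathbb 1+\tfrac12\,\mathrm{sign}\,\varrho_g'\big)^{1/2}.
$$

We have $\frac12\le Z_g^2\le\frac32$ and $\mathrm{Re}\langle W_g|Z_g^2|W_g'\rangle=q_g/4$. Hence

$$
\tau_g:=\frac{\mathrm{Re}\langle W_g|Z_g^2|W_g'\rangle}{\|Z_gW_g\|^2}\quad\text{satisfies}\quad\frac{q_g}6\le\tau_g\le\frac{q_g}2\le\sigma .
$$

For a set $T$ of groups in the core, put $Z_T=\prod_{g\in T}Z_g$ and

$$
\Psi_T=\frac{Z_TW}{\|Z_TW\|},\qquad\Xi_T=\frac{Z_T\Xi}{\|Z_TW\|}.
$$

The operator $Z_T$ commutes with $V_2$. In each tensor factor, split the filtered derivative into its components parallel and orthogonal to the filtered state. The orthogonal components from different groups are mutually orthogonal. This gives

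$$
\Xi_T=\zeta_T\Psi_T+r_T,\qquad\mathrm{Re}\,\zeta_T=\sum_{g\in T}\tau_g,\qquad\|r_T\|\le\sqrt3\,\sigma . \tag{A7}
$$

Suppose that $Q>200k^2\sigma$. Then $\sum_g\tau_g>33k^2\sigma$. By adding groups one at a time, we find $k$ nested sets whose values of $\mathrm{Re}\,\zeta_T$ differ pairwise by at least $32k\sigma$.

By Lemma 4(a), the corresponding output states have the same marginal outside $Y$. By Lemma 5, two of them, indexed by $T$ and $T'$, have fidelity greater than $1/(4k)$. Uhlmann's theorem [11] provides a unitary $U$ on the environment with $|\langle\Psi_T|U|\Psi_{T'}\rangle|>1/(4k)$. From (A7),

$$
\big|\langle\Psi_T|U|\Xi_{T'}\rangle-\langle\Xi_T|U|\Psi_{T'}\rangle\big|\ge\frac{|\zeta_{T'}-\bar\zeta_T|}{4k}-2\sqrt3\,\sigma\ge4\sigma .
$$

On the other hand, $Z_TUZ_{T'}$ acts only on the environment. The same quantity is therefore at most

$$
\frac{\|Z_T\|\,\|Z_{T'}\|}{\|Z_TW\|\,\|Z_{T'}W\|}\,x_0\le3^{N_2/2}x_0 .
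$$

This proves (A6).

We have $\|\sigma\|_4\le\sqrt{N_1N_2}\,\lambda+o(\lambda)$. Fix $N_2$ so that $c_2N_2/2\ge400k^2\sqrt{N_1N_2}$. Then (A5) and (A6) imply

$$
\|x\|_4\ge\gamma\sqrt N\lambda
$$

for a constant $\gamma>0$ depending only on $K$, once $\eta$ and $\beta/\lambda$ are sufficiently small.

**Step 3: reducing the size.** Apply Lemma 6 with $\mu=\sqrt N\lambda$, and then fix the phase. By (A2), the resulting lift satisfies

$$
\|\tilde v\|_4^4\le(1-c+o(1))N^2\lambda^4,\qquad\|\tilde a\|_2^2\le500N^2\lambda^4 .
$$

For small $\eta$ and large $A$, these are the conditions (5) for size $(1-\varepsilon)\sqrt N\lambda$, with a suitable constant $\varepsilon\in(0,1/10]$. ∎

### 4. Iteration

A single cell has size at most $\beta$, as one sees by fixing the phase of $\phi_j$. Define $\kappa\in(0,1)$ by $N^{-\kappa}=(1-\varepsilon)^2$. By induction, Proposition 7 shows that every block of length $wN^i$ has size at most $\lambda_i$, where

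$$
\lambda_i^2=A^2\beta^2N^{i(1-\kappa)}.
$$

Take the largest $i$ with $wN^i\le2^{t-1}$, or $i=0$ if there is none. In both cases $N^i>2^{t-1}/(wN)$. Divide the ring into $b=n/(wN^i)$ blocks, and let $P=\bigotimes_uW_u$ be the product of their lifts. The network output is obtained by a fixed channel from $W=GP$, where $G$ is the product of the $b$ remaining seams.

Differentiating seam $j$ contributes $\zeta_jW+\xi_j$ to $W'$. Here $\zeta_j=\langle P|G_j^\dagger G_j'|P\rangle$ is imaginary and $\|\xi_j\|\le\beta$. Since $P$ is a product vector, $\xi_j\perp\xi_l$ unless the two seams touch a common block. Thus $\|\sum_j\xi_j\|^2\le3b\beta^2$, and (4) gives

$$
I\le8\sum_uv_u^2+24b\beta^2 .
$$

Integrating, we obtain

$$
\int_0^1I\,d\alpha\le Cb\lambda_i^2\le C'\beta^2\frac nw\Big(\frac w{2^t}\Big)^\kappa\le C'\beta^2n\,2^{-\kappa t},
$$

which is (7).

Finally, use the prior $p(\alpha)=2\sin^2(\pi\alpha)$, whose Fisher information is $4\pi^2$. For any estimator based on $S$ runs, the van Trees inequality [12] states that

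$$
\int_0^1p\,\mathbb E_\alpha(\hat\alpha-\alpha)^2\,d\alpha\ge\Big(4\pi^2+S\int_0^1pI\,d\alpha\Big)^{-1}.
$$

Since $p\le2$ and $\beta^2n2^{-\kappa t}\ge1$, this proves the remaining statements of Theorem 1. ∎

## Appendix B: Proof of Corollary 2

We use the spectral flow of [14]. For any Hamiltonian $H_\Lambda(s)$ obtained by keeping some of the terms of $H(s)$, define

$$
D_\Lambda=\int f(\tau)\,e^{i\tau H_\Lambda}H_\Lambda'\,e^{-i\tau H_\Lambda}d\tau,\qquad U_\Lambda'=iD_\Lambda U_\Lambda,\qquad U_\Lambda(s_0)=\mathbb 1 .
$$

The integrable function $f$ is determined by the lower bound on the gap and decays faster than any power. We need two results of [14]. First, the flow of the full Hamiltonian transports its ground state. Second, the generators are sums of quasi-local terms and the flows obey Lieb–Robinson bounds. In both cases the tails decay faster than any power, uniformly in $\Lambda$. The second result does not require $H_\Lambda$ to be gapped.

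We factorize the flow as in [15]. Cut $H_\Lambda$ at the midpoint of a cell by deleting the terms that cross this point. The unitary $T=U_{\rm cut}^\dagger U_\Lambda$ satisfies

$$
T'=iU_{\rm cut}^\dagger(D_\Lambda-D_{\rm cut})U_{\rm cut}\,T .
$$

By the Lieb–Robinson bounds for the Hamiltonians and the flows, this generator is quasi-local around the cut. Deleting all terms outside the cell changes it by $O(w^{-p})$, for every $p$. Hence $T$ is within $O(w^{-p})$ of the unitary $T_j$ defined in the same way for cell $j$ alone.

Make these cuts one after another. The full flow is then within $O(nw^{-p})$ of $(\bigotimes_jG_j)(\bigotimes_jT_j)$, where $G_j$ is the flow between consecutive midpoints. Applying this circuit to the product ground state of $H(s_0)$ gives a state of the form (1).

On $w$ sites we have $\|D_\Lambda\|\le Cw$, and Duhamel's formula gives $\|D_\Lambda'\|\le Cw^2$. The approximating data therefore have smoothness $\beta=O(w)$.

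We may assume $\delta<1$. Take $w$ of order $n^{\delta/2}$ and $p$ large, so that the approximation error is $O(n^{-2})$. Clipping the outcomes of $M$ to $[0,1]$ cannot increase $\mathcal L$. For a clipped readout, the approximation changes $\mathcal L$ by $O(n^{-2})$. Theorem 1 now gives

$$
\mathcal L\ge c\,n^{-1-\delta}(n/m)^\kappa-O(n^{-2}),
$$

which proves the corollary. ∎

## Appendix C: Proof of Proposition 3

Measure each site with the effects $(\mathbb 1\pm O)/2$. This gives independent signs $y_i$ with mean $u(\alpha)$. An unrestricted circuit can compute their sum $\Sigma$ into an ancillary register.

**Part 1.** Put $\theta=n^{-1/2}$ and output one sign with conditional mean $\cos(\theta\Sigma)$. Its overall mean is

$$
f(u)=\mathrm{Re}\,(\cos\theta+iu\sin\theta)^n,
$$

and its Fisher information is at least $(u'f'(u))^2$. Since $\cos^n\theta\ge1/2$,

$$
|f'(u)|\ge\tfrac12\,n\sin\theta\,\big|\sin\big((n-1)\arctan(u\tan\theta)\big)\big| .
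$$

The phase has derivative of order $\sqrt n$ in $u$, uniformly on $[-1,1]$. Hence $\int I\,d\alpha\ge u_0\int f'(u)^2du=\Omega(n)$.

**Part 2.** Measure $\Sigma$, clip $\Sigma/n$ to the range of $u$, and apply $u^{-1}$. The squared error has mean at most $1/(u_0^2n)$.

**Part 3.** We use phase estimation at several scales, in the manner of [17]. Encode a random variable $Z$ with $|Z|\le1$ in a trit $j\in\{0,1,2\}$, with conditional probabilities

$$
\tfrac13\big[1+\mathrm{Re}(Ze^{-2\pi ij/3})\big].
$$

Say that the trit *carries the phase* $\psi$ if $\mathbb EZ=re^{i\psi}$ with $r\ge1/2$. Taking $Z=(1+iy)/\sqrt2$, each site supplies a trit carrying $\varphi=\arctan u(\alpha)$.

Given a trit $j$ carrying $\psi$, sample an angle $\theta$ with density $[1+\cos(\theta-2\pi j/3)]/(2\pi)$. Its unconditional density is $[1+\frac r2\cos(\theta-\psi)]/(2\pi)$. From $N$ independent such angles, form $\hat\theta=\arg\sum e^{i\theta}$. The circular error $\hat\theta-\psi$ is symmetric and has second moment $O(1/N)$.

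For a small absolute constant $c_0$ and $b=\lfloor c_0\sqrt N\rfloor$, it follows that

$$
\mathbb Ee^{ib\hat\theta}=r'e^{ib\psi},\qquad r'\ge1/2 .
$$

Thus $N=2^\ell$ trits carrying $\psi$ yield one trit carrying $b\psi$. We take $\ell$ large enough that $b\ge2$. This stage uses $\ell$ pooling layers. The intermediate wires need only store the counts of the three symbols, so dimension $(N+1)^2$ suffices.

Let $J=\lfloor t/\ell\rfloor$. Each output wire can carry any chosen phase $b^j\varphi$ with $0\le j\le J$, by performing $j$ stages and then forwarding one trit. Assign half of the wires to $j=J$ and divide the rest evenly among the smaller values of $j$.

If $m\ge C(\log n)^2$, Hoeffding's inequality shows that all the lower phases can be estimated modulo $2\pi$ to within $\pi/(4b)$, except with probability $n^{-2}$. Since $|\varphi|\le\pi/4$, these estimates successively remove the ambiguity modulo $2\pi$. The highest phase is estimated with mean squared error $O(1/m)$. The label is a Lipschitz function of $\varphi$, so after clipping

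$$
\mathcal L\le\frac C{m\,b^{2J}}+n^{-2}\le\frac{C_\ell}n\Big(\frac nm\Big)^{C_0/\ell},
$$

where $C_0$ is an absolute constant. Taking $\ell\ge C_0/\kappa'$ completes the proof. ∎
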